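# When can the bootstrap beat Bonferroni for a high-dimensional precision matrix?

Claude

*Autonomous unpublished manuscript*

**Abstract** Bootstrap simultaneous confidence intervals for the entries of a precision matrix are preferred to Bonferroni intervals because they use the dependence among the de-biased estimators. We determine how much this can save under the sub-Gaussian model. Regard the $m$ entries of interest as the edges of a graph. For every such graph and every well-conditioned precision matrix, the largest possible saving is given, up to constant factors, by an explicit function of the vertex degrees. For a $d$-regular graph, the largest relative saving in length has order $1/d+1/\log m$, and the error probability of Bonferroni intervals stays away from zero for all sub-Gaussian laws exactly when $d$ is at least of order $\log m$. The same function identifies the graphs on which the Gumbel limit holds without any decay of correlations. We also find the saving available from unequal widths and a bound with an exact constant. The degree criterion fails for sub-exponential data.

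**Keywords** precision matrix; simultaneous inference; multiplier bootstrap; Bonferroni correction; sub-Gaussian vector; Gumbel limit

Graphical models describe conditional dependence through the precision matrix, and applications usually call for confidence statements about many of its entries at once. The Bonferroni correction is the simplest way to obtain them. It ignores dependence among the estimators and can therefore be very conservative.

Individual intervals based on de-biased estimators were constructed in Refs. [1-2]. Building on the multiplier bootstrap of Refs. [3-4], Ref. [5] and Wang, Li and Zheng [6] obtained simultaneous intervals. Ref. [6] treats an arbitrary set of entries and general sub-Gaussian data, and presents the bootstrap as the nonconservative alternative to Bonferroni-Holm. It does not quantify the improvement. For regression coefficients, Ref. [7] compared the two methods numerically.

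Theoretical comparisons have come from extreme value theory, since a Gumbel limit with the usual normalization means that the estimators behave as if independent. Ref. [8] proved such a limit for sample correlations of independent variables, and Ref. [9] for Gaussian vectors with well-conditioned covariance. Ref. [10] treated sample covariances of dependent variables, assuming that each product of two coordinates is appreciably correlated with only boundedly many others. Sub-Gaussianity does not give the products any of these properties. Among $p$ uncorrelated sub-Gaussian variables, $p/2$ products can even be identical.

We therefore ask for which sets of entries the bootstrap can beat Bonferroni, and by how much. We make three contributions. First, we answer this question for every set of entries, with matching upper and lower bounds and no assumption on dependence beyond sub-Gaussianity. Second, we characterize the sets on which the decay assumption of Ref. [10] can be removed for sub-Gaussian vectors. Third, we determine the saving from the best allocation of widths, which also limits the unstudentized procedure of Ref. [6].

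The upper bounds on the saving use the convex comparison of Ref. [11] and the martingale coupling of Ref. [12]. Ref. [13] used that coupling to bound moments of polynomials, and we start from the quadratic case of its expansion. We show that the correction term in the expansion has bounded total variance at each vertex of the graph, and that this is the only obstruction to a large saving.

Notations. We write $\|A\|_2$, $\|A\|_1$ and $\|A\|_{\max}$ for the spectral norm, the largest absolute column sum and the largest absolute entry. The semidefinite order is $\preceq$. We write $Y\preceq_{cx}W$ if $\mathbb Ef(Y)\le\mathbb Ef(W)$ for all convex $f$. Throughout, $g\sim N(0,1)$, $\Psi(t)=\mathbb P(|g|>t)$ and $\ell=\log(pn)$. Positive constants $c,C,c_i,C_i$, and those implicit in $\asymp$, depend only on the parameters $\alpha,K,L,v$ fixed below.

## 1 Methodology

### 1.1 Model setting

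Let $X_1,\dots,X_n$ be independent copies of a centered vector $X\in\mathbb R^p$ with covariance $\Theta^{-1}$. The eigenvalues of $\Theta$ always lie in $[1/L,L]$, and

$$\sup_{\|u\|_2=1}\mathbb E\exp\{(u^TX)^2/K^2\}\le2.\tag{1}$$

Let $E$ be a set of $m\ge2$ unordered pairs $e=\{j,k\}$, where $j=k$ is allowed. Put $Y=\Theta X$ and define the *scores* and their variances by

$$Z_e=Y_jY_k-\Theta_{jk},\qquad\sigma_e^2=\operatorname{Var}(Z_e).$$

Let $\mathcal P=\mathcal P(\Theta,E)$ be the set of laws of $X$ as above with $\sigma_e^2\ge v$ for all $e\in E$. In this class $\sigma_e\asymp1$. We fix $\alpha\in(0,1/2]$, $L\ge1$, $K^2\ge6L$ and $0<v\le1/(4L^2)$. The last two restrictions only ensure that $\mathcal P$ contains our examples.

### 1.2 De-biased estimator

Let $\hat\Sigma=n^{-1}\sum_iX_iX_i^T$. As in Ref. [6], the initial estimator $\hat\Theta$ is arbitrary subject to condition $H$, in which $s\ge1$ is a sparsity level:

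$$\|\hat\Theta-\Theta\|_{\max}+\|\hat\Sigma\hat\Theta-I\|_{\max}=O_p(\sqrt{\ell/n}),\qquad\|\hat\Theta-\Theta\|_1=O_p(s\sqrt{\ell/n}).$$

The de-biased estimator is $\check\Theta=\hat\Theta+\hat\Theta^T-\hat\Theta^T\hat\Sigma\hat\Theta$. For $e=\{j,k\}$ with $j\le k$, put

$$\hat Y_i=\hat\Theta^TX_i,\qquad\hat Z_{ie}=\hat Y_{ij}\hat Y_{ik}-\hat\Theta_{jk},\qquad\hat\sigma_e^2=n^{-1}\sum_i\hat Z_{ie}^2.$$

### 1.3 Simultaneous confidence intervals

Let $W_e=n^{-1/2}\sum_ig_i\hat Z_{ie}$, with independent standard normal multipliers $g_i$. Let $\hat q$ and $\hat c$ be the $(1-\alpha)$-quantiles, given the data, of $\max_E|W_e|/\hat\sigma_e$ and $\max_E|W_e|$. With $z=\Psi^{-1}(\alpha/m)$, we compare

$$\check\Theta_e\pm z\hat\sigma_e/\sqrt n,\qquad\check\Theta_e\pm\hat q\hat\sigma_e/\sqrt n,\qquad\check\Theta_e\pm\hat c/\sqrt n.$$

These are the Bonferroni intervals, the studentized bootstrap intervals, and the intervals of Ref. [6].

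Their behavior is governed by $\xi\sim N(0,R)$, where $R$ is the correlation matrix of $(Z_e)_{e\in E}$. Define

$$G(t)=\mathbb P\Big(\max_{e\in E}|\xi_e|\le t\Big),\qquad q=G^{-1}(1-\alpha),\qquad\alpha_B=1-G(z).$$

Thus $1-q/z$ is the relative length saved by the studentized bootstrap, and $\alpha_B$ is the actual error probability of Bonferroni. The best ratio of average lengths over all allocations of widths is

$$r=\inf\Big\{\frac{\sum_e\sigma_et_e}{z\sum_e\sigma_e}:\ \mathbb P(|\xi_e|\le t_e\text{ for all }e\in E)\ge1-\alpha\Big\}.$$

### 1.4 The graph of the entries

View $E$ as a graph on $\{1,\dots,p\}$, with diagonal entries as loops. This graph is chosen by the statistician and need not be the support of $\Theta$. Let $d_j$ be the number of edges containing $j$, and put $d_e=\max_{j\in e}d_j$. Define

$$\Lambda=\Lambda(E)=-\log\Big(\frac1m\sum_{e\in E}m^{-1/d_e}\Big)\in(0,\log m].\tag{2}$$

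For a $d$-regular graph, $\Lambda=(\log m)/d$. In general, with $E_D=\{e\in E:d_e\ge D\}$,

$$\frac{|E_D|}m\,m^{-1/D}\le\mathrm e^{-\Lambda}\le\frac{|E_D|}m+m^{-1/D}.\tag{3}$$

For $F\subseteq E$ we also use the fractional vertex cover number

$$\tau(F)=\min\Big\{\sum_j\omega_j:\ \omega_j\ge0,\ \sum_{j\in e}\omega_j\ge1\text{ for all }e\in F\Big\}.$$

The vertices of degree at least $D$ cover $E_D$, and all their edges belong to $E_D$. Hence

$$\tau(E_D)\le2|E_D|/D.\tag{4}$$

## 2 Theoretical properties

Our main result holds for all $p$ and $m$ and requires no sparsity.

**Theorem 2.1** For every $\Theta$ and $E$,

$$c\,\frac{1+\Lambda}{\log m}\le\sup_{P\in\mathcal P}\Big(1-\frac qz\Big)\le C\,\frac{1+\Lambda}{\log m},$$

$$\alpha\,\mathrm e^{-C(1+\Lambda)}\le\inf_{P\in\mathcal P}\alpha_B\le\alpha\,\mathrm e^{-c(1+\Lambda)}.$$

The first and last of these four inequalities hold at a single law $P^*$, an equal mixture of two centered Gaussian laws.

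Combining this with (3) gives two criteria.

**Corollary 2.1** Let $m\to\infty$.

(A) We have $q/z\to1$ uniformly over $\mathcal P$ if and only if $\Lambda=o(\log m)$. Equivalently, $|E_D|=m^{1-o(1)}$ for each fixed $D$.

(B) The error $\alpha_B$ is bounded away from zero uniformly over $\mathcal P$ if and only if $\Lambda=O(1)$. Equivalently, $\liminf|E_{\delta\log m}|/m>0$ for some $\delta>0$.

The next result describes when dependence leaves no trace in the limit. Call a sequence of laws *separated* if $\limsup\max_{e\ne f}|R_{ef}|<1$.

**Theorem 2.2** Consider any sequence of pairs $(\Theta,E)$ with $m\to\infty$, and fix $x>0$. The limit

$$G\big(\Psi^{-1}(x/m)\big)\to\mathrm e^{-x}\tag{5}$$

holds for every separated sequence of laws in $\mathcal P$ if and only if $\Lambda\to0$.

Taken over all $x$, (5) is the Gumbel limit of $m$ independent statistics. At $x=\alpha$ it gives $\alpha_B\to1-\mathrm e^{-\alpha}$.

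**Remark 2.1** The covariance matrix of $X$ is the precision matrix of $\Theta X$, so these results also describe the Gaussian limits of sample covariances. Ref. [10] obtains the Gumbel limit there from marginal moment bounds, nondegenerate variances, separation, and a decay condition, its (A3) or (A3′). In our model the decay condition can be deleted exactly when $\Lambda\to0$.

Next we allow unequal widths and identify an exact constant. Let $\kappa$ be the least number with $Y\preceq_{cx}N(0,\kappa I)$, and put $b=\kappa^2/(4\min_e\sigma_e^2)$. By Proposition A.1(i), $b\le b_0$ on $\mathcal P$ for a constant $b_0$.

**Theorem 2.3** (A) (Unequal widths) For every $\Theta$ and $E$,

$$\sup_{P\in\mathcal P}(1-r)\asymp\frac{\tau(E)}m+\frac1{\log m}.$$

(B) (Exact constant) As $m\to\infty$, uniformly in $\Theta$, $E$ and $P\in\mathcal P$,

$$\frac qz\ge\Big(1-\frac{b\,\tau(E)}m\Big)_+^{1/2}-o(1).$$

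Section 3.2 gives graphs of arbitrarily large fixed degree on which (B) is an asymptotic equality with limit below one.

To pass to the intervals computed from data, we use two growth conditions.

(A1) $s\ell^{3/2}=o(\sqrt n)$.

(A2) $\ell^9=o(n)$.

They are somewhat stronger than those stated in Ref. [6], and we have not tried to optimize them.

**Theorem 2.4** Consider any sequence of $\Theta$, $E$ and $P\in\mathcal P$ satisfying $H$, (A1) and (A2). Both bootstrap procedures have simultaneous coverage $1-\alpha+o(1)$, and Bonferroni has coverage $1-\alpha_B+o(1)$. With probability tending to one,

$$\frac{\hat q}z\ge1-C\,\frac{1+\Lambda}{\log m},\qquad\frac{m\hat c}{z\sum_e\hat\sigma_e}\ge1-C\Big(\frac{\tau(E)}m+\frac1{\log m}\Big).$$

If $P=P^*$, then also $\hat q/z\le1-c(1+\Lambda)/\log m$ with probability tending to one.

## 3 Examples

### 3.1 Example 1: band structure

Ref. [6] reports intervals over the support $S$ of a tridiagonal $\Theta$ and over its complement $S^c$. For well-conditioned $\Theta$, these sets lie at opposite extremes.

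On $S$ we have $d_e\le3$, so $\Lambda\ge(\log m)/3$. Under $P^*$ the studentized bootstrap saves a fixed fraction of the length, and $\alpha_B\le p^{-c}$.

On $S^c$ we have $d_e\ge p-3$ and $\tau/m=O(1/p)$. Under every law in $\mathcal P$, neither bootstrap saves more than a fraction $C/\log p$, and $\alpha_B\ge c$. The same holds for the whole matrix and for a single row.

For Gaussian data, $\|R\|_2\le2L^2/v$. Proposition A.2(iii) then limits the saving $1-q/z$ to $C/\log m$ on every $E$. The difference between $S$ and $S^c$ is therefore a non-Gaussian effect.

### 3.2 Example 2: block structure

Fix a prime $d\equiv1\pmod4$. Let $E$ be a disjoint union of loopless cliques on $d+1$ vertices each, so that $m=pd/2$ and $\tau(E)/m\le1/d$. The Paley conference matrix $J$ of order $d+1$ is symmetric, has zero diagonal and entries $\pm1$ elsewhere, and satisfies $J^2=dI$.

Let $B$ be block diagonal with blocks $J/\sqrt d$. Let $X$ be the equal mixture of $N(0,I+B)$ and $N(0,I-B)$. Then $\Theta=I$, $\kappa\le2$ and $\sigma_e^2=1+2/d$, so $b\tau(E)/m\le1/(d+2)$.

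Conditioning on the mixture component shows that $\xi_e=\pm g/\sqrt{d+2}+\xi_e'$, where $\xi_e'$ is Gaussian with variance $1-1/(d+2)$. A union bound for the $\xi_e'$, together with Theorem 2.3(B), gives

$$q/z\to\sqrt{1-1/(d+2)}\qquad(p\to\infty).$$

The limiting savings for $d=5,13,101$ are $7.4\%$, $3.4\%$ and $0.5\%$.

### 3.3 Example 3: the role of the assumptions

Let all $\zeta_j,\zeta_k'$ be independent symmetric signs. The vector $X=(\zeta_j,\zeta_1'\zeta_j)_{j\le p/2}$ has $\Theta=I$ and satisfies (1). Take $E$ to be all off-diagonal entries. There are $(1+o(1))m/2$ distinct scores, and they are uncorrelated. The limit in (5) becomes $\mathrm e^{-x/2}$, so separation cannot be dropped from Theorem 2.2.

Now let $X_{j0}=\zeta_j$ and $X_{jk}=\zeta_j\zeta_k'$ for $1\le j,k\le d$. Again $\Theta=I$. By hypercontractivity, the unit linear forms of $X$ are uniformly sub-exponential. Let $E$ join $(j,0)$ to each $(j,k)$. Then $m=d^2$ and $\Lambda=2(\log d)/d\to0$ as $d\to\infty$. However, the only distinct scores are $\zeta_1',\dots,\zeta_d'$, so $q/z\to1/\sqrt2$. Thus Theorem 2.1 fails for sub-exponential data.

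## 4 Discussions

Under the sub-Gaussian model, the possible advantage of the bootstrap can be read from the set of entries before any data are seen. For a $d$-regular set, Bonferroni has asymptotically the right length under all laws exactly when $d\to\infty$. Its error probability cannot vanish exactly when $d\gtrsim\log m$. The independent Gumbel limit holds for all separated laws exactly when $d/\log m\to\infty$.

These comparisons concern intervals centered at the de-biased estimator. They do not exclude shorter intervals of other forms, and the constants in Theorem 2.1 are not explicit. It remains open to find the exact worst-case constant for a given graph, and the parameter that replaces $\Lambda$ under heavier tails.

## Appendix

### A.1 Preliminaries

We first state the earlier results that we use. Our lemmas are proved in Section A.6.

**Proposition A.1** (i) (Theorem 1.1 of Ref. [11]) Suppose $Y$ is centered and $\mathbb P(|u^TY|>t)\le2\mathrm e^{-t^2/2}$ for all unit $u$ and $t\ge0$. Then $Y\preceq_{cx}N(0,\kappa_0I)$ for a universal $\kappa_0$.

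(ii) (Proposition 3.3 of Ref. [12]) Let $W\sim N(0,\kappa I)$. Suppose $Y$ is centered and finitely supported, and $Y\preceq_{cx}(1-\epsilon)W$ for some $\epsilon\in(0,1)$. Then there is a coupling with $\mathbb E(W\mid Y)=Y$ in which each conditional law of $W$ has a log-concave density with respect to $N(0,\kappa I)$.

In our model, (i) applies to $\Theta X/(KL)$. In (ii), the Brascamp-Lieb variance inequality gives $\operatorname{Cov}(W\mid Y)\preceq\kappa I$.

**Proposition A.2** Let $\xi\sim N(0,V)$ with all $V_{ee}>0$. Put $\pi=\mathbb P(|\xi_e|\le t_e\text{ for all }e)$ and $\pi_e=\mathbb P(|\xi_e|\le t_e)$.

(i) (Ref. [14]) $\pi\ge\prod_e\pi_e$.

(ii) (Ref. [15]) Adding an independent random vector to $\xi$ does not increase $\pi$.

(iii) (Theorem 1 of Ref. [16], applied to indicators) If $V\preceq\nu\operatorname{diag}(V)$, then $\pi\le\prod_e\pi_e^{1/\nu}$.

**Proposition A.3** (Corollary 1.6 of Ref. [17]) For any finite family of vectors $u_e$ there are signs $\varepsilon_e$ with $\|\sum_e\varepsilon_eu_eu_e^T\|_2\le4\|\sum_e(u_eu_e^T)^2\|_2^{1/2}$.

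**Proposition A.4** (Proposition 2.1 and Lemma A.1 of Ref. [4]; Proposition 2.1 of Ref. [18]) Let $Z_i\in\mathbb R^m$ be i.i.d. and centered, with covariance $V$, $V_{ee}\ge v$, and coordinates of sub-exponential norm at most $C$. Uniformly over rectangles:

(i) The law of $n^{-1/2}\sum_iZ_i$ differs from $N(0,V)$ by $O\{(\log^7(mn)/n)^{1/6}\}$.

(ii) Moving each face by at most $\delta$ changes the $N(0,V)$ probability by $O(\delta\sqrt{\log m})$.

(iii) $N(0,V')$ differs from $N(0,V)$ by $O(\|V'-V\|_{\max}^{1/2}\log m)$.

Finally, $\Psi(t)\mathrm e^{t^2/2}$ decreases and $t\Psi(t)\mathrm e^{t^2/2}$ increases. Thus, for $0<u\le t$,

$$\mathrm e^{(t^2-u^2)/2}\le\Psi(u)/\Psi(t)\le(t/u)\,\mathrm e^{(t^2-u^2)/2}.\tag{6}$$

Write $z_\eta=(1-\eta)z$. Since $z^2\asymp\log m$, (6) gives

$$m\Psi(z_\eta)\ge\alpha m^{c_0\eta}\quad(0\le\eta\le1),\qquad m\Psi(z_\eta)\le\alpha m^{C_0\eta}\quad(0\le\eta\le1/2).\tag{7}$$

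### A.2 Proof of Theorem 2.1

Put $\lambda=1+\Lambda$ and $\gamma=\lambda/\log m$, so that $\gamma<3$.

**Step 1** We show that every $P\in\mathcal P$ satisfies

$$G(t)\le\exp\{-\mathrm e^{-C_1\lambda}m\Psi(t)\},\qquad0<t\le z.\tag{8}$$

If $\gamma>1/(16b_0)$, then $m\le\mathrm e^{16b_0\lambda}$, and (8) follows from $G(t)\le1-\Psi(t)$.

Otherwise take $F=E_{1/\gamma}$. By (3), $|F|/m\ge\mathrm e^{-\Lambda}-\mathrm e^{-\lambda}\ge\mathrm e^{-\lambda}$. By (4), $\tau(F)/|F|\le2\gamma$. We may therefore apply (15) of Lemma A.2 with $\epsilon=1$ and $h=1-8b_0\gamma\ge1/2$. This gives

$$G(t)\le\exp\{-c\,m\,\mathrm e^{-\lambda}\Psi(t/\sqrt h)\}.$$

By (6), $\Psi(t/\sqrt h)\ge2^{-1/2}\mathrm e^{-8b_0\gamma t^2}\Psi(t)$. Since $\gamma t^2\le C\lambda$ and $\lambda\ge1$, (8) follows.

**Step 2** At $t=z$, (8) gives $\alpha_B\ge\alpha\mathrm e^{-C_1\lambda}/2$. Next let $\eta=C_2\gamma$. If $\eta<1$, (7) and (8) give $G(z_\eta)\le\exp\{-\alpha\mathrm e^{(c_0C_2-C_1)\lambda}\}$. If $\eta\ge1$, then $G(z_\eta)=0$. For large $C_2$ we obtain

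$$G(z_{C_2\gamma})\le1/4.\tag{9}$$

Hence $1-q/z\le C_2\gamma$.

**Step 3** The weights $a_e=d_e^{-1/2}$ satisfy $\sum_{e\ni j}a_e^2\le1$. Let $P^*$ be the corresponding law in Lemma A.3. By Jensen's inequality, $m^{-1}\sum_em^{-c_1/d_e}\le\mathrm e^{-c_1\Lambda}$. For $0\le\eta\le1/2$ and $y=m\Psi(z_\eta)$, that lemma gives

$$1-G(z_\eta)\le\mathrm e^{-c_1\Lambda/2}(1+y).\tag{10}$$

If $y\le2$, Proposition A.2(i) and $m\ge2$ also give

$$1-G(z_\eta)\le1-(1-y/m)^m\le y-y^2/4.\tag{11}$$

At $\eta=0$ these imply

$$\alpha_B\le\min\{2\mathrm e^{-c_1\Lambda/2},\ \alpha(1-\alpha/4)\}\le\alpha\mathrm e^{-c\lambda}.$$

Now take $\eta=c_2\gamma$ with $c_2\le\min\{1/6,c_1/(4C_0)\}$. By (7), $y\le\alpha\mathrm e^{C_0c_2\lambda}$. The right side of (10) is then at most $2\mathrm e^{-c_1\Lambda/4}$. This is at most $\alpha/2$ when $\Lambda$ exceeds a constant $\Lambda_0$ that does not depend on $c_2$. For $\Lambda\le\Lambda_0$, decreasing $c_2$ makes the right side of (11) at most $\alpha-\alpha^2/8$. In both cases,

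$$G(z_{c_2\gamma})\ge1-\alpha+\alpha^2/8\qquad\text{under }P^*.\tag{12}$$

Hence $1-q/z\ge c_2\gamma$. ∎

### A.3 Proof of Theorem 2.2

Put $t=\Psi^{-1}(x/m)$ and $U_e=(\log m)/d_e$. Then $t^2\sim2\log m$, and $\mathrm e^{-\Lambda}$ is the average of $\mathrm e^{-U_e}$.

**Sufficiency.** Proposition A.2(i) gives $\liminf G(t)\ge\mathrm e^{-x}$.

Let $u=\sqrt\Lambda\to0$ and $F=\{e:U_e\le u\}$. The fraction of edges outside $F$ is at most $(1-\mathrm e^{-\Lambda})/(1-\mathrm e^{-u})\to0$. Apply Lemma A.2 to $F$ with $\epsilon=1$. By (4), $\sum_F\rho_e\le4b_0um/\log m$.

Put $h=1-\sqrt u/\log m$. By Markov's inequality, $F'=\{e\in F:\rho_e\le1-h\}$ has $(1-o(1))m$ elements. The correlation matrix of $(\xi_e')_{e\in F'}$ has norm at most $16b_0/h$. Its off-diagonal entries are at most $(|R_{ef}|+1-h)/h$ in absolute value, which stays away from one. Proposition A.2(ii) and Lemma A.4 with $R^0=I$ yield

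$$G(t)\le\mathbb P\Big(\max_{F'}\frac{|\xi_e'|}{\sqrt{1-\rho_e}}\le\frac t{\sqrt h}\Big)=\{1-\Psi(t/\sqrt h)\}^{|F'|}+o(1).$$

Since $t^2(1-h)\to0$, (6) shows that the right side tends to $\mathrm e^{-x}$.

**Necessity.** Use the law of Lemma A.3 with $a_e^2=\min\{1/d_e,1/\log m\}$. It is separated because $R\succeq cI$. Pass to a subsequence on which $\Lambda\ge\delta>0$. Then a fraction at least $1-\mathrm e^{-\delta/2}$ of the edges have $U_e>\delta/2$. The numbers $\theta_e=\beta_et$ satisfy $\theta_e^2\asymp\min\{U_e,1\}$.

Let $R^0=\operatorname{diag}(1-\beta_e^2)+\beta\beta^T$. Its off-diagonal entries are $O(1/\log m)$, and $\|R-R^0\|_2\le C$. By Lemma A.4, replacing $R$ by $R^0$ changes $G(t)$ by $o(1)$.

Under $R^0$ the coordinates are independent given a common factor $g$. For fixed $g$, uniformly in $e$, their exceedance probabilities are

$$\frac12\sum_\pm\Psi\Big(\frac{t\pm\beta_eg}{\sqrt{1-\beta_e^2}}\Big)=(1+o(1))\,\frac xm\,\mathrm e^{-\theta_e^2/2}\cosh(\theta_eg).$$

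Bounded convergence gives $G(t)=\mathbb E\,\mathrm e^{-x\psi(g)}+o(1)$, where

$$\psi(g)=\frac1m\sum_e\mathrm e^{-\theta_e^2/2}\cosh(\theta_eg),\qquad\mathbb E\psi(g)=1.$$

For $|g|\le1/2$ we have $\psi(g)\le m^{-1}\sum_e\mathrm e^{-3\theta_e^2/8}\le1-\delta'$ for a fixed $\delta'>0$. The variable $T=x(1-\psi(g))$ is centered, so

$$\mathrm e^x\,\mathbb E\,\mathrm e^{-x\psi(g)}=1+\mathbb E(\mathrm e^T-1-T)\ge1+\tfrac12(x\delta')^2\,\mathbb P(|g|\le1/2).$$

Thus (5) fails. ∎

### A.4 Proof of Theorem 2.3

**Upper bound in (A).** We prove the bound for any thresholds with $\mathbb P(|\xi_e|\le t_e\text{ for all }e)\ge1/4$. Apply (14) of Lemma A.2 with $F=E$, $\epsilon=1$ and $h=1/2$. It gives

$$\sum_{e:\rho_e\le1/2}\Psi\big(t_e/\sqrt{1-\rho_e}\big)\le C.$$

For these edges put $\eta_e=\big(1-t_e/(z\sqrt{1-\rho_e})\big)_+$. By (7), each summand is at least $(\alpha/m)c_0\eta_e\log m$. Hence $\sum\eta_e\le Cm/\log m$. Moreover,

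$$t_e/z\ge(1-\eta_e)\sqrt{1-\rho_e}\ge1-\eta_e-\rho_e.$$

For the remaining edges, $1-t_e/z\le1<2\rho_e$. Therefore

$$\sum_{e\in E}(1-t_e/z)_+\le Cm/\log m+4b_0\tau(E).\tag{13}$$

The bound follows because $\sigma_e\asymp1$.

**Lower bound in (A).** Since $r\le q/z$, Theorem 2.1 gives $\sup(1-r)\ge c/\log m$. As $\tau(E)\le m$, it remains to treat large $m$ with $\tau(E)/m\ge1/\log m$.

Let $F$ be a maximal family of disjoint edges. Its vertices cover $E$, so $|F|\ge\tau(E)/2$. Apply Lemma A.3 with $a_e=\mathbf 1\{e\in F\}$ and $\eta=\min\{1/2,c_1/(4C_0)\}$. With (7), for large $m$,

$$\mathbb P\big(\max_F|\xi_e|>z_\eta\big)\le2m^{-c_1/4}\le\alpha|F|/m.$$

By the union bound, the thresholds $z_\eta$ on $F$ and $z$ elsewhere have coverage at least $1-\alpha$. Hence $1-r\ge c|F|/m\ge c\tau(E)/(2m)$.

**Part (B).** Let $\rho=b\tau(E)/m$, which we may assume is below one. Put $\epsilon=1/\log m$ and $h=1-(1+\epsilon)^2\rho$, so that $h\ge1-\rho-3\epsilon$. If $h\le\epsilon$, then $1-\rho\le4\epsilon$ and the claim is immediate. Otherwise (15), with $F=E$ and $t=q$, gives $\Psi(q/\sqrt h)\le C(\log m)^3/m$. Thus $q\ge(1-o(1))\sqrt h\,z$, which proves the claim. ∎

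### A.5 Proof of Theorem 2.4

The argument follows the usual route of Refs. [3-6]. Put $\Delta=\hat\Theta-\Theta$ and $Y_i=\Theta X_i$, and let $Z_{ie}$ be the scores of $X_i$. Then

$$\check\Theta-\Theta=(\Theta-\Theta\hat\Sigma\Theta)-(\Theta\hat\Sigma-I)\Delta-\Delta^T(\hat\Sigma\hat\Theta-I).$$

By Bernstein's inequality, $\|\Theta\hat\Sigma-I\|_{\max}$ and $\|\Theta-\Theta\hat\Sigma\Theta\|_{\max}$ are $O_p(\sqrt{\ell/n})$. By $H$, the last two terms are $O_p(s\ell/n)$ in maximum norm. So (A1) gives, uniformly in $e$,

$$\sqrt n(\check\Theta_e-\Theta_e)=-n^{-1/2}\sum_iZ_{ie}+o_p(\ell^{-1/2}).$$

Next, uniformly in $j$,

$$n^{-1}\sum_i(\hat Y_{ij}-Y_{ij})^2=\Delta_j^T\hat\Sigma\Delta_j\le\|\Delta\|_1\|\hat\Sigma\Delta\|_{\max}=O_p(s\ell/n).$$

Since $\|\Delta\|_1=o_p(1)$, sub-Gaussianity gives $\max_{i,j}(|Y_{ij}|+|\hat Y_{ij}|)=O_p(\sqrt\ell)$. Therefore, by (A1) and (A2),

$$\max_e\,n^{-1}\sum_i(\hat Z_{ie}-Z_{ie})^2=O_p(s\ell^2/n)=o_p(\ell^{-4}).$$

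Let $V$ be the covariance matrix of the scores. Symmetrization and the maximal inequality for Rademacher sums give

$$\mathbb E\max_{e,f}\Big|n^{-1}\sum_iZ_{ie}Z_{if}-V_{ef}\Big|\le C\sqrt{\ell/n}\;\mathbb E\max_{i,e}Z_{ie}^2\le C\ell^{5/2}/\sqrt n=o(\ell^{-2}).$$

By Cauchy-Schwarz, the conditional covariance $\hat V$ of $(W_e)$ satisfies $\|\hat V-V\|_{\max}=o_p(\ell^{-2})$. In particular, $\max_e|\hat\sigma_e/\sigma_e-1|=o_p(\ell^{-2})$.

Proposition A.4(i)-(ii) now shows that the distribution function of $\max_e\sqrt n|\check\Theta_e-\Theta_e|/\hat\sigma_e$ is uniformly within $o(1)$ of $G$. By part (iii), its bootstrap version is uniformly within $o_p(1)$ of $G$. The same holds without studentization, with $G$ replaced by the distribution function of $\max_e\sigma_e|\xi_e|$. Both functions are continuous, so the coverage statements follow.

Since $G(\hat q)=1-\alpha+o_p(1)$, (9) and (12) give the bounds on $\hat q$. With probability tending to one, the thresholds $t_e=\hat c/\sigma_e$ have Gaussian coverage at least $1/4$. Then (13) gives the bound on $\hat c$. ∎

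### A.6 Lemmas and their proofs

**Lemma A.1** For every $P\in\mathcal P$ there is a matrix $S\succeq0$, indexed by $E$, such that $\sum_{e\ni j}S_{ee}\le b$ for every vertex $j$, and

$$R\preceq(16b/\epsilon)I+(1+\epsilon)S\qquad\text{for all }0<\epsilon\le1.$$

**Proof** First suppose that $Y$ satisfies the hypotheses of Proposition A.1(ii). In that coupling put $Q=\operatorname{Cov}(W\mid Y)$. As in equation (2.6) of Ref. [13],

$$YY^T=\mathbb E(WW^T\mid Y)-Q.$$

Let $V$ and $S^0$ be the covariance matrices of $(Y_jY_k)$ and $(Q_{jk})$, indexed by $\{j,k\}\in E$. The products $W_jW_k$ are uncorrelated and have variances at most $2\kappa^2$. Conditional expectation does not increase variance. Hence, for all $y\in\mathbb R^E$,

$$(y^TVy)^{1/2}\le\sqrt2\,\kappa\|y\|_2+(y^TS^0y)^{1/2}.$$

Since $0\preceq Q\preceq\kappa I$, each row of $Q-\kappa I/2$ has Euclidean norm at most $\kappa/2$. Thus $\sum_{e\ni j}S^0_{ee}\le\kappa^2/4$.

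For general $Y$, take finite $\sigma$-fields $\mathcal F_N$ increasing to $\sigma(Y)$. The vectors $(1-1/N)\mathbb E(Y\mid\mathcal F_N)$ satisfy the hypotheses of Proposition A.1(ii) and converge to $Y$ in $L^4$. Their matrices $S^0$ are bounded, so both inequalities pass to the limit along a subsequence.

Finally put $S_{ef}=S^0_{ef}/(\sigma_e\sigma_f)$. Then $\sum_{e\ni j}S_{ee}\le b$ and

$$(y^TRy)^{1/2}\le\sqrt{8b}\,\|y\|_2+(y^TSy)^{1/2}.$$

Squaring gives $R\preceq8b(1+1/\epsilon)I+(1+\epsilon)S$. ∎

**Lemma A.2** Let $\emptyset\ne F\subseteq E$ and $0<\epsilon\le1$. Then $(\xi_e)_{e\in F}$ has the law of a sum $\xi'+\xi''$ of independent centered Gaussian vectors such that, with $\rho_e=\operatorname{Var}(\xi_e'')$,

$$\|\operatorname{Cov}(\xi')\|_2\le16b/\epsilon,\qquad\sum_{e\in F}\rho_e\le(1+\epsilon)b\,\tau(F).$$

For $0<h\le1$ and all $t_e\ge0$,

$$\mathbb P(|\xi_e|\le t_e\text{ for all }e\in F)\le\exp\Big\{-\frac{\epsilon h}{16b}\sum_{e\in F:\,\rho_e\le1-h}\Psi\Big(\frac{t_e}{\sqrt{1-\rho_e}}\Big)\Big\}.\tag{14}$$

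If also $h\le1-(1+\epsilon)^2b\,\tau(F)/|F|$, then

$$G(t)\le\exp\Big\{-\frac{\epsilon^2h}{32b}\,|F|\,\Psi(t/\sqrt h)\Big\}.\tag{15}$$

**Proof** Put $A=16b/\epsilon$, and let $R_F,S_F$ be the principal submatrices on $F$. Let $\Pi$ project onto the eigenvectors of $R_F$ with eigenvalue above $A$. Give $\xi''$ covariance $\Pi(R_F-AI)\Pi$, and give $\xi'$ the remaining covariance, whose eigenvalues lie in $[0,A]$. By Lemma A.1, for any fractional vertex cover $\omega$ of $F$,

$$\frac1{1+\epsilon}\sum_F\rho_e\le\operatorname{tr}(\Pi S_F)\le\sum_{e\in F}S_{ee}\le\sum_j\omega_j\sum_{e\ni j}S_{ee}\le b\sum_j\omega_j.$$

Now keep only the coordinates with $\rho_e\le1-h$, and discard $\xi''$ by Proposition A.2(ii). On these coordinates the covariance of $\xi'$ is at most $A/h$ times its diagonal. Proposition A.2(iii) gives (14).

Under the additional condition on $h$, Markov's inequality shows that at most $|F|/(1+\epsilon)$ edges have $\rho_e>1-h$. So at least $\epsilon|F|/2$ terms remain in (14). When all $t_e=t$, each is at least $\Psi(t/\sqrt h)$, which gives (15). ∎

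**Lemma A.3** Let $a_e\ge0$ satisfy $\sum_{e\ni j}a_e^2\le1$ for every $j$. There is a law in $\mathcal P(\Theta,E)$, an equal mixture of two centered Gaussian laws, for which

$$R=\Gamma+\beta\beta^T,\qquad cI\preceq\Gamma\preceq CI,\qquad ca_e\le|\beta_e|\le Ca_e.$$

Moreover, there is a constant $c_1\in(0,1]$ such that, for all $\emptyset\ne F\subseteq E$ and $0\le\eta\le1/2$,

$$\mathbb P\big(\max_F|\xi_e|>z_\eta\big)\le\Big(\frac1m\sum_{e\in F}m^{-c_1a_e^2}\Big)^{1/2}\{1+m\Psi(z_\eta)\}.$$

**Proof** We first need a matrix of bounded norm whose entries have prescribed sizes. Results of this kind go back to Ref. [19]; we use Proposition A.3.

Let $\iota_j$ be the standard basis vectors. For each non-loop $e=\{j,k\}$ put $u_e=\sqrt{a_e}(\iota_j+\iota_k)$. Then

$$\sum_e(u_eu_e^T)^2\preceq4\sum_ea_e^2(\iota_j\iota_j^T+\iota_k\iota_k^T)\preceq4I.$$

Hence some signed sum of the $u_eu_e^T$ has norm at most $8$. Replace its $j$th diagonal entry by $a_{\{j\}}$, or by zero if that loop is absent. The norm is now at most $17$. Dividing by $34L$ gives a symmetric $B$ with

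$$|B_e|=a_e/(34L),\qquad\Theta/2\preceq\Theta\pm B\preceq3\Theta/2.$$

Let $\zeta$ be a symmetric sign. Given $\zeta$, let $Y\sim N(0,\Theta+\zeta B)$, and put $X=\Theta^{-1}Y$. Then $\operatorname{Cov}(X)=\Theta^{-1}$ and $\operatorname{Cov}(X\mid\zeta)\preceq(3L/2)I$. The left side of (1) is at most $(1-3L/K^2)^{-1/2}\le2$.

Since $\mathbb E(Z_e\mid\zeta)=\zeta B_e$, the covariance of the scores has entries $V^0_{ef}+B_eB_f$, where $V^0=\mathbb E\operatorname{Cov}(Z\mid\zeta)$. For $y\in\mathbb R^E$, write $\sum_ey_eY_jY_k=Y^TMY$ with $M$ symmetric. Then $\|y\|_2^2/2\le\operatorname{tr}M^2\le\|y\|_2^2$, and the conditional variance is $2\operatorname{tr}[\{M(\Theta+\zeta B)\}^2]$. It follows that

$$I/(4L^2)\preceq V^0\preceq5L^2I.$$

So the law belongs to $\mathcal P$. Standardizing gives the stated form of $R$, with $\beta_e=B_e/\sigma_e$.

We may thus realize $\xi$ jointly with a standard normal $g$ so that the pair is Gaussian and $\operatorname{Cov}(\xi_e,g)=\beta_e$. Given $\xi_e$, the law of $g$ is $N(\beta_e\xi_e,1-\beta_e^2)$. For $t=z_\eta$ and $u\ge0$,

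$$\mathbb P\big(|g|\le u\ \big|\ |\xi_e|>t\big)\le\mathrm e^{-(|\beta_e|t-u)_+^2/2}\le\mathrm e^{u^2/2-\beta_e^2t^2/4}\le\mathrm e^{u^2/2}m^{-c_1a_e^2}.$$

Put $w=m^{-1}\sum_Fm^{-c_1a_e^2}\le1$. Splitting according to whether $|g|>u$ gives

$$\mathbb P\big(\max_F|\xi_e|>t\big)\le\mathrm e^{-u^2/2}+\mathrm e^{u^2/2}\,w\,m\Psi(t).$$

Choose $u$ with $\mathrm e^{-u^2}=w$. ∎

**Lemma A.4** Let $m\to\infty$ and $t^2\sim2\log m$. Let $R^0,R^1$ be correlation matrices of a common dimension $N\le m$, with $\|R^1-R^0\|_2=O(1)$. Suppose their off-diagonal entries are bounded in absolute value by $1/8$ and by a fixed $\bar\rho<1$, respectively. Then the probabilities of $[-t,t]^N$ under $N(0,R^0)$ and $N(0,R^1)$ differ by $o(1)$.

**Proof** This is the normal comparison argument of Ref. [20]. Assume $\bar\rho\ge1/4$. Put $D=R^1-R^0$ and $\rho_{ef}=\max\{|R^0_{ef}|,|R^1_{ef}|\}$. By Plackett's identity, the derivative of the probability in the $(e,f)$ correlation is bounded in absolute value by the sum of the bivariate densities at the four points $(\pm t,\pm t)$. Integrating from $R^0$ to $R^1$ bounds the difference by a constant depending on $\bar\rho$ times

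$$\sum_{e\ne f}|D_{ef}|\exp\{-t^2/(1+\rho_{ef})\}.$$

Singular matrices are covered by continuity. Since $\sum D_{ef}^2=O(m)$, we have $\sum|D_{ef}|=O(m^{3/2})$, and only $O(m)$ pairs have $|D_{ef}|>1/8$. All other pairs have $\rho_{ef}\le1/4$. The sum is therefore at most

$$m^{1-2/(1+\bar\rho)+o(1)}+m^{3/2-8/5+o(1)}\to0.\qquad∎$$
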